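# How Often Is the Fast Answer to an Object Selection Query Exactly Optimal? A Poisson Law for Expected F-Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Basic-MoE algorithm answers a selection query on $n$ independent uncertain objects by maximizing a first-order estimate of the expected $F_\alpha$-measure. Existing analyses bound the error of the estimate. We ask how many objects the algorithm gets wrong, relative to the optimal answer. Fix $\alpha$ and draw the object probabilities independently from a fixed distribution with a $C^2$ density near the limiting selection threshold. We prove that the number of such objects converges to a Poisson law with an explicit mean. For uniform probabilities and $\alpha=1$ the mean is $2/15$. In the limit, the answer is then exactly optimal with probability $0.875\ldots$ and within one object of optimal with probability $0.991\ldots$. In the same model, the expected loss in quality is $O(n^{-2})$, with an explicit leading constant. Without a density it is $O(n^{-3/2})$ for every distribution of positive mean, and this rate can be attained. We also refute a proposed unimodality property of the expected F-measure and find, in the smooth model, how often it fails.

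*Additional Key Words and Phrases:* Probabilistic Data, F-measure, Average-Case Analysis, Poisson Approximation

## 1. INTRODUCTION

A selection query on uncertain data gives each of $n$ objects a probability of belonging to the true answer, but the user has to be shown an ordinary set. Nuray-Turan et al. [2012] choose the set with the largest expected $F_\alpha$-measure. Because exact maximization is slow, their Basic-MoE algorithm replaces the expectation of a ratio by a ratio of expectations.

Their Section 4.6 records a curious observation. For $n<12$, Basic-MoE found the optimal answer in about 90% of the cases, and came within one object of it in about 99%. *What becomes of these percentages as $n$ grows?*

Two effects compete. The estimate becomes more accurate, but the best candidate answers move closer together in quality. Known bounds do not decide the matter. They allow an error of order $1/n$, while the leading candidates typically differ by order $1/n^2$.

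We show that the two effects balance. Throughout, objects are independent and $\alpha$ is fixed. In the average-case results, the probabilities are drawn independently from a distribution of positive mean. We call it *regular* if it has a $C^2$ density near the limiting threshold. Our **main contributions** are:

- A formula for the offset between the cutoffs of Basic-MoE and of the optimal answer, for inputs whose expected true answer has linear size (Section 3).
- For regular distributions, a Poisson law for the number of objects on which the two answers differ, and the $n^{-2}$ term of the expected loss. Both results also cover the recent RankDice-RMA rule [Wang and Dai 2025]. The best earlier loss bounds that we know for these two rules are $O(1/n)$ (Section 4).
- For rational $\alpha$, an algorithm that is always exact and takes expected linear time on regular distributions with a known lower bound on the mean (Section 4.4).
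- An $O(n^{-3/2})$ bound on the expected loss without regularity, with a matching example for Basic-MoE at $\alpha=1$ (Section 5).
- A counterexample to the early-stopping property suggested in footnote 10 of [Nuray-Turan et al. 2012], and its asymptotic failure probability for regular distributions (Section 6).

Section 2 sets up the problem. Related work is discussed in Section 7, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 Notation and Problem Definition

An *input* is a vector $p\in[0,1]^n$. The ground truth is $G=\{i:V_i=1\}$, where the $V_i\sim\text{Bernoulli}(p_i)$ are independent. For fixed $\alpha>0$, the quality of an answer $A$ is
$$F_\alpha(A)=\frac{(1+\alpha)|A\cap G|}{|A|+\alpha|G|},\qquad 0/0:=1 .$$

Let $q_1\ge\dots\ge q_n$ be the sorted probabilities, and let $A_k$ consist of the first $k$ objects in this order. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $X_k=|A_k\cap G|$. Write
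$$\mu=\mu_n,\quad \sigma^2=\sigma_n^2,\quad M_k=k+\alpha\mu,\quad \Phi_k=\frac{\mathbb E F_\alpha(A_k)}{1+\alpha},\quad \Delta_k=\Phi_{k+1}-\Phi_k .$$

Some $A_k$ maximizes the expected quality over all sets [Lewis 1995; Ye et al. 2012, Theorem 9]. Let $k_{opt}$ maximize $\Phi_k$, and put $A_{opt}=A_{k_{opt}}$.

For fixed $\beta\ge0$, let $k_\beta$ maximize $\mu_k/(M_k+\beta)$ over $k\ge1$. Basic-MoE is the case $\beta=0$, and RankDice-RMA is the case $\alpha=\beta=1$. Basic-MoE also tests the empty answer, whose expected quality is at most $e^{-\mu}$. That test has no effect on the inputs of Section 3 or on our asymptotics. Ties are broken by any fixed rule. The *regret* is
$$R_\beta=(1+\alpha)(\Phi_{k_{opt}}-\Phi_{k_\beta}).$$

We study $k_\beta-k_{opt}$ and $R_\beta$ when the $p_i$ are independent samples from a distribution $\nu$ on $[0,1]$ with mean $\bar p>0$. Define
$$h(y,x)=(y-x)_+-\alpha xy .$$
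This function is $(1+\alpha)$-Lipschitz in each argument on $[0,1]^2$. The *limiting threshold* $t\in(0,1)$ is the root of the strictly decreasing function $\bar h(x)=\int h(y,x)\,d\nu(y)$. Put
$$m=\nu((t,1])+\alpha\bar p,\qquad w=\frac1m\Big(\int_{(t,1]}y(1-y)\,d\nu-\alpha t\int y(1-y)\,d\nu\Big),$$
$$c_\beta=\frac{\alpha\big(t(1-t)-2w\big)+\beta t}{m},\qquad \kappa=\frac{2\alpha}{m^2}\big(t(1-t)-w\big).\tag{1}$$
The equation $\bar h(t)=0$ says that $\int_{(t,1]}y\,d\nu=tm$. Hence $w<t(1-t)$ and $\kappa>0$.

We call $\nu$ *regular* if it has a $C^2$ density $f$ on a neighborhood of $t$. Elsewhere $\nu$ is unrestricted. For instance, it may have an atom at 1, representing objects that certainly qualify.

### 2.2 Running Example

Let $\nu$ be uniform on $[0,1]$. Then $(1-t)^2=\alpha t$, $m=(1-t^2)/(2t)$, and $w=t(1-t)^2/(3m)$. Substitution in (1) gives
$$c_0=\tfrac23\,v(1-v),\qquad\text{where } v=\frac{(1-t)^2}{1+t}.$$
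Thus $0<c_0\le1/6$ for every $\alpha$. For $\alpha=1$ we get $t=(3-\sqrt5)/2$, $m=\sqrt5/2$, and $c_0=2/15$.

### 2.3 Overview of the Approach

We expand the increments $\Delta_k$, which can be approximated more accurately than the values $\Phi_k$. The expansion shows that the two answers are cut off at points $O(1/n)$ apart. We then count the objects between the cutoffs. The difficulty is that the cutoffs depend on the objects being counted: changing one probability can move them as far as the distance between them. Section 4.2 removes this dependence.

## 3. LOCATING THE OPTIMAL ANSWER

In this section the input is fixed and expectations are over $G$. We fix $\rho>0$ and assume that the input is *dense*, meaning $\mu\ge\rho n$. Then $M_k=\Theta(n)$ for all $k$. Implied constants depend only on $\alpha,\beta,\rho$, and $n$ is sufficiently large in terms of these.

### 3.1 Cutoffs

Let $\tau$ be the root of $g(x)=\sum_i h(p_i,x)$. Write $j(x)=\#\{i:p_i>x\}$, $\hat k=j(\tau)$, and $M=M_{\hat k}$. The function $g$ is piecewise linear with slope $-M_{j(x)}$. Hence
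$$-g(x)=\bar M\,(x-\tau)\quad\text{for some }\bar M\text{ between }M\text{ and }M_{j(x)}.\tag{2}$$
With $\phi_k=\mu_k/M_k$, the definition of $g$ also gives
$$-g(q_{k+1})=M_k(q_{k+1}-\phi_k).\tag{3}$$
So $\tau$ is the cutoff of Basic-MoE. Put $W=(\sigma_{\hat k}^2-\alpha\tau\sigma^2)/M$ and
$$\theta=\tau+\frac{\alpha}{M}\big(\tau(1-\tau)-2W\big),\qquad \theta_\beta=\tau-\frac{\beta\tau}{M},\qquad \gamma=\frac{2\alpha}{M^2}\big(\tau(1-\tau)-W\big).\tag{4}$$

The *window* is the interval $[\tau-K/n,\tau+K/n]$, where $K$ is a sufficiently large constant. In particular, we take $K$ so large that $\theta$ and $\theta_\beta$ are within $K/(2n)$ of $\tau$. Let $L$ be one plus the number of objects whose probabilities lie in the window.

### 3.2 Expanding the Increments

**Lemma 1.** Let $k\ge1$ and $D=k+\alpha|G|$. Let $u(d)$ be a product of $j\le3$ factors taken from $1/d$, $1/(d+1)$, $1/(d+2)$. For every object $i$,
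$$\mathbb E[V_i\,u(D)]=p_i\,u(M_k)\Big(1-\frac{j\alpha(1-p_i)}{M_k}+\binom{j+1}{2}\frac{\alpha^2\sigma^2}{M_k^2}+O(n^{-2})\Big).$$

*Proof.* Given $V_i=1$, the variable $D-M_k$ equals $\alpha(1-p_i)$ plus a sum of independent, bounded, centered variables. Its first four moments are $\alpha(1-p_i)$, $\alpha^2\sigma^2+O(1)$, $O(n)$, and $O(n^2)$.

Expand $u$ about $M_k$ to third order. On $[M_k/2,\infty)$ we have $u^{(l)}=O(n^{-j-l})$, so the cubic term and the remainder contribute $O(n^{-j-2})$. The event $D<M_k/2$ has probability $e^{-\Omega(n)}$ by Hoeffding's inequality, and on it both $u$ and its Taylor polynomial are bounded. Finally, at $M_k$ we have $u'/u=-j/M_k+O(n^{-2})$ and $u''/u=j(j+1)/M_k^2+O(n^{-3})$. □

**Lemma 2.** Let $H_k=(M_k+1)\Delta_k$ for $1\le k<n$.

(i) If $q_{k+1}$ is outside the window, then $H_k$ has the sign of $q_{k+1}-\tau$.

(ii) If $q_{k+1}$ is in the window, then $H_k=q_{k+1}-\theta+O(L/n^2)$.

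(iii) If $q_{k+1}$ and $q_{k+2}$ are in the window, then
$$H_{k+1}=\big(1+O(\tfrac1n)\big)H_k-\big(1+O(\tfrac1n)\big)(q_{k+1}-q_{k+2})+\gamma+O(L/n^3).$$

*Proof.* Write $q=q_{k+1}$, and let $V$ be the indicator of the object of rank $k+1$. Then $\Delta_k=\mathbb EU$, where
$$U=\frac{V}{D+1}-\frac{X_k}{D(D+1)}.\tag{5}$$
Put $a=\alpha q(1-q)/M_k$, $b=\alpha\sigma_k^2/M_k^2$, and $s=\alpha^2\sigma^2/M_k^2$. All three are $O(1/n)$. Applying Lemma 1 to $V$ and to each summand of $X_k$ gives
$$H_k=(q-a+sq)-(\phi_k-2b+3s\phi_k)+O(n^{-2}).\tag{6}$$
By (2) and (3), $q-\phi_k=(\bar M/M_k)(q-\tau)$, and $\bar M/M_k=\Theta(1)$. The remaining terms of (6) are $O(1/n)$. This proves (i) for large $K$.

If $q$ is in the window, then $k$, $\hat k$ and $j(q)$ differ by at most $L$. Therefore
$$q-\phi_k=q-\tau+O(L/n^2),\qquad M_k=M+O(L),\qquad \sigma_k^2=\sigma_{\hat k}^2+O(L).$$
Also, both $q$ and $\phi_k$ equal $\tau+O(1/n)$. Substituting these in (6) proves (ii).

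For (iii), let $V'$ be the indicator of the object of rank $k+2$. From (5),
$$\Delta_{k+1}=\Delta_k-2\,\mathbb E\frac{U}{D+2}-\mathbb E\frac{V-V'}{D+2}.\tag{7}$$
Lemma 1 and (6) give
$$\begin{aligned}(M_k+1)(M_k+2)\,\mathbb E\frac U{D+2}&=(q-2a+3sq)-(\phi_k-3b+6s\phi_k)+O(n^{-2})\\&=H_k-(a-b+s\tau)+O(n^{-2}).\end{aligned}$$
The last expectation in (7) equals $(q-q_{k+2})\,\mathbb E[1/(k+2+\alpha+\alpha S')]$, where $S'=|G|-V-V'$. By the same Taylor argument, this is $(q-q_{k+2})(1+O(1/n))/M_k$. Now multiply (7) by $M_k+2$ and use $2(a-b+s\tau)/(M_k+1)=\gamma+O(L/n^3)$. □

### 3.3 The Two Answers

Let $I$ be the closed interval with endpoints $\theta$ and $\theta_\beta$.

**Theorem 1.** There is a constant $C_0$ such that the following holds for all dense inputs with $n$ large. The sets $A_{opt}$ and $\{i:p_i>\theta\}$ can differ only on objects that lie in the window and within $C_0L/n^2$ of $\theta$. The same holds for $A_{k_\beta}$ and $\theta_\beta$.

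Call the objects in these two exceptional ranges *borderline*, and let $B$ be their number. Then $R_\beta=O((L-1)/n^2)$, and
$$R_\beta=\frac{1+\alpha}{M}\sum_{i:\,p_i\in I}|p_i-\theta|+O\Big(\frac{L^2}{n^3}+\frac B{n^2}\Big).\tag{8}$$

*Proof.* We have $\Phi_0\le e^{-\mu}$, $\Phi_1=O(1/n)$, and $\Phi_n\ge\rho/(1+\alpha)$. So $k_{opt}\ge2$, and similarly $k_\beta\ge2$.

By Lemma 2, $\Delta_k$ is positive when $q_{k+1}$ lies above the exceptional range of $\theta$, and negative when it lies below. If $A_{opt}$ omitted an object above that range, then $\Delta_{k_{opt}}>0$. If it contained one below the range, then $\Delta_{k_{opt}-1}<0$. Both are impossible.

The increment of $\mu_k/(M_k+\beta)$ has the sign of $\beta q-g(q)$, where $q=q_{k+1}$. By (2), this has the sign of $q-\tau$ outside the window. Inside the window it equals $M\big(q-\theta_\beta+O(L/n^2)\big)$. The same argument therefore applies to $A_{k_\beta}$.

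It follows that $\Phi_{k_{opt}}-\Phi_{k_\beta}$ is a signed sum of increments belonging to objects in the window. The increment of such an object is $(p_i-\theta)/M+O(L/n^3)$, which is $O(n^{-2})$. A non-borderline object occurs in the sum exactly when $p_i\in I$, and then with the sign of $p_i-\theta$. This gives both estimates. □

## 4. THE POISSON LAW

From now on, probabilities and expectations are over the random input. In this section $\nu$ is regular, $0<\rho<\bar p$, and constants may depend on $\nu$. The letter $C$ denotes a constant that may change from line to line.

### 4.1 Concentration

Consider the statistics
$$Z=\big(\tau,\ M/n,\ \sigma_{\hat k}^2/n,\ \sigma^2/n\big).$$
The last three coordinates are averages of $\psi(p_i,\tau)$, where $\psi(y,x)$ is, respectively,
$$\mathbf 1_{y>x}+\alpha y,\qquad y(1-y)\mathbf 1_{y>x},\qquad y(1-y).$$
Each mean $\bar\psi(x)=\int\psi(y,x)\,d\nu(y)$ is $C^2$ near $t$, and so is $\bar h$. Let $z$ be the vector consisting of $t$ and the three values $\bar\psi(t)$.

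By (4), the quantities $n(\theta-\tau)$, $n(\theta_\beta-\tau)$ and $n^2\gamma$ are fixed smooth functions of $Z$ near $z$. In particular,
$$n(\theta-\theta_\beta)=\Gamma(Z),\qquad \Gamma(z)=c_\beta .$$

Let $d_n$ be the uniform distance between the empirical distribution function of the input and that of $\nu$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(d_n>\varepsilon)\le2e^{-2n\varepsilon^2}$ [Massart 1990]. The functions $h$ and $\psi$ have uniformly bounded variation in $y$. So when $d_n$ is small, the input is dense, (2) gives $|\tau-t|\le C|g(t)|/n\le Cd_n$, and consequently $\|Z-z\|\le Cd_n$.

Fix a small ball about $z$ on which $f(\tau)$ is $C^2$ and on which $\Gamma$ does not vanish if $c_\beta\ne0$. Choose $\varepsilon_0$ so that inputs with $d_n\le2\varepsilon_0$ are dense and have $Z$ well inside this ball. Call an input *good* if $d_n\le\varepsilon_0$. Changing $O(\log n)$ coordinates of a good input keeps $d_n\le2\varepsilon_0$.

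We discard inputs that are not good without further comment. This changes each expectation below by at most $n^{O(\log n)}e^{-\Omega(n)}$.

**Lemma 3.** (a) For $r\in\{1,2\}$ and $1\le u\le\sqrt n$, the expected number of $r$-tuples of distinct objects within $u/n$ of $\tau$ is $O(u^r)$. In particular, $\mathbb EL^2=O(1)$.

(b) If $\Psi$ is $C^2$ on the ball, then $\mathbb E\Psi(Z)=\Psi(z)+O(\|\Psi\|_{C^2}/n)$.

*Proof.* Replace $p_1,\dots,p_r$ by 1, and let $\tau^\circ$ be the resulting root. It is independent of $p_1,\dots,p_r$, and $|\tau-\tau^\circ|\le C/n$ by (2). The probability that all of $p_1,\dots,p_r$ are within $(u+C)/n$ of $\tau^\circ$ is $O((u/n)^r)$. This proves (a).

For (b), we have $\mathbb E\|Z-z\|^2=O(\mathbb E d_n^2)=O(1/n)$. By Taylor's theorem it suffices to prove $\mathbb EZ=z+O(1/n)$. Take $r=1$ above. The indicators $\mathbf 1_{p_1>\tau}$ and $\mathbf 1_{p_1>\tau^\circ}$ differ with probability $O(1/n)$. So for each $\psi$ above, and also for $\psi=h$,
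$$\mathbb E\psi(p_1,\tau)=\mathbb E\bar\psi(\tau^\circ)+O(1/n)=\bar\psi(t)+\bar\psi'(t)\,\mathbb E(\tau-t)+O(1/n).$$
For $\psi=h$ the left side vanishes by symmetry, while $\bar h(t)=0$ and $\bar h'(t)=-m$. Hence $\mathbb E(\tau-t)=O(1/n)$. The same identity now handles the other coordinates. □

### 4.2 Planting Objects at the Cutoff

The root $\tau^\circ$ is accurate only to order $1/n$, which is the scale of $I$ itself. We do better by moving the chosen objects to the cutoff that they themselves produce.

Let $1\le r\le r_0:=\lceil\log n\rceil$. Let $\tau'$ be the root in $[0,1]$ of
$$\tilde g(x)=\sum_{i>r}h(p_i,x)-\alpha rx^2,$$
and put $p'=(\tau',\dots,\tau',p_{r+1},\dots,p_n)$. Since $h(x,x)=-\alpha x^2$, the Basic-MoE cutoff of $p'$ is exactly $\tau'$. Primes will denote quantities computed from $p'$. Let
$$\ell=r+\#\{i>r:|p_i-\tau'|\le2K/n\}.$$
Both $p'$ and $\ell$ depend only on $p_{r+1},\dots,p_n$.

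**Lemma 4.** (a) Let $p$ be an input such that $p$ and $p'$ both have $d_n\le 2\varepsilon_0$. Suppose that $p_1,\dots,p_r$ are all within $K/n$ of $\tau$, or are all within $K/n$ of $\tau'$. Then $|\tau-\tau'|=O(r/n^2)$, $L\le\ell+1$, and
$$\|Z-Z'\|=O(\ell/n),\qquad |\theta-\theta'|+|\theta_\beta-\theta'_\beta|=O(\ell/n^2).$$

(b) For a random input, $\mathbb E\ell=O(r)$, $\mathbb E\ell^2=O(r^2)$, and $\mathbb E\|Z-Z'\|=O(r/n)$.

*Proof.* Both $g$ and $\tilde g$ decrease at rate $\Omega(n)$, and
$$|g(x)-\tilde g(x)|\le(1+\alpha)\sum_{i\le r}|p_i-x| .$$
Evaluate this at $x=\tau$ or $x=\tau'$. We get $|\tau-\tau'|=O(r/n)$ always, and $|\tau-\tau'|=O(r/n^2)$ under either hypothesis of (a).

The averages in $Z$ and $Z'$ differ only through the first $r$ objects and the objects between $\tau$ and $\tau'$. In case (a), these objects and all objects in the window are counted by $\ell$. The bounds on the cutoffs then follow from (4).

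In general, the objects $i>r$ that are counted by $\ell$ or lie between $\tau$ and $\tau'$ are within $O(r/n)$ of $\tau$. So Lemma 3(a) gives (b). □

Take $r=1$. If object 1 is borderline, then Lemma 4(a) puts $p_1$ within $O(\ell/n^2)$ of $\theta'$ or $\theta'_\beta$. Given the other objects, this has probability $O(\ell/n^2)$. Summing over objects,
$$\mathbb EB\le\mathbb E[BL]=O\big(n\,\mathbb E\ell^2/n^2\big)=O(1/n).\tag{9}$$

### 4.3 Main Theorem

**Theorem 2.** Let $\nu$ be regular, and put $\lambda=f(t)|c_\beta|$.

(a) If $c_\beta\ne0$, the distribution of $\operatorname{sgn}(c_\beta)(k_\beta-k_{opt})$ is within total variation distance $O(1/n)$ of $\mathrm{Poisson}(\lambda)$. If $c_\beta=0$, then $\mathbb P(k_\beta\ne k_{opt})=O(n^{-1/2})$.

(b) In both cases,
$$\mathbb ER_\beta=\frac{(1+\alpha)f(t)\,c_\beta^2}{2m\,n^2}+O(n^{-3}).$$

*Proof.* Let $N=\#\{i:p_i\in I\}$. When $B=0$, Theorem 1 gives $k_\beta-k_{opt}=\operatorname{sgn}(\Gamma(Z))\,N$. By (9), it suffices for (a) to find the law of $N$.

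Fix $r\le r_0$ and condition on $p_{r+1},\dots,p_n$. Let $I^+$ and $I^-$ be the interval $I'$ enlarged and shrunk by $C\ell/n^2$ at each end. The two hypotheses of Lemma 4(a) give one implication each:
$$p_1,\dots,p_r\in I^-\ \Longrightarrow\ p_1,\dots,p_r\in I\ \Longrightarrow\ p_1,\dots,p_r\in I^+ .\tag{10}$$
The intervals $I^\pm$ are fixed by the conditioning. Put $\Lambda(Z)=f(\tau)|\Gamma(Z)|$. Then $n\,\nu(I^\pm)=\Lambda(Z')+O(\ell/n)$, which is bounded because $\ell\le n$. Taking $r$-th powers and using Lemma 4(b),
$$n^r\,\mathbb P(p_1,\dots,p_r\in I)=\mathbb E\,\Lambda(Z)^r+O(C^r/n).\tag{11}$$

If $c_\beta=0$, then $\Lambda(Z)=O(d_n)$. The case $r=1$ of (11) gives $\mathbb EN=O(n^{-1/2})$, as required.

If $c_\beta\ne0$, then $\Lambda^r$ has $C^2$ norm $O(C^r)$. Lemma 3(b) and (11) give
$$\mathbb E\binom Nr=\frac{\lambda^r+O(C^r/n)}{r!}\qquad(r\le r_0).\tag{12}$$
The Bonferroni inequalities [Feller 1968, Chapter IV] state that for $j<r_0$,
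$$\Big|\mathbb P(N=j)-\sum_{r=j}^{r_0-1}(-1)^{r-j}\binom rj\mathbb E\binom Nr\Big|\le\binom{r_0}{j}\mathbb E\binom N{r_0}.$$
Also $\mathbb P(N\ge r_0)\le\mathbb E\binom N{r_0}$. The same bounds hold for a Poisson variable, whose binomial moments are $\lambda^r/r!$. Summing over $j$, the total variation distance is at most
$$\sum_{r<r_0}\frac{2^r\,O(C^r/n)}{r!}+O\Big(\frac{(2C)^{r_0}}{r_0!}\Big)=O(1/n).$$
This proves (a).

For (b), the error term in (8) has expectation $O(n^{-3})$ by Lemma 3(a) and (9). By symmetry, the main term has expectation
$$(1+\alpha)\,\mathbb E\Big[\frac nM\,|p_1-\theta|\,\mathbf 1_{p_1\in I}\Big].$$
Condition on $p_2,\dots,p_n$ and use (10) and Lemma 4(a) with $r=1$. The conditional expectation of the bracket is
$$\frac n{M'}\int_{I'}|x-\theta'|\,f(\tau')\,dx+O(\ell/n^3)=\frac1{n^2}\cdot\frac{f(\tau')\,\Gamma(Z')^2}{2M'/n}+O(\ell/n^3).$$
The last fraction is a $C^2$ function of $Z'$. Lemmas 4(b) and 3(b) finish the proof. □

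**Example 4.3.1.** For uniform probabilities and $\alpha=1$, Theorem 2 gives these limits.

| Rule | $\lambda$ | Exactly optimal | Within one object | $n^2\,\mathbb ER_\beta$ |
|---|---|---|---|---|
| Basic-MoE | $2/15$ | 87.5% | 99.2% | 0.0159 |
| RankDice-RMA | $3/\sqrt5-13/15$ | 62.2% | 91.7% | 0.2018 |

The first row is close to the 90% and 99% reported by Nuray-Turan et al. Their figures concern small inputs from an unspecified distribution, so the agreement is only suggestive. For uniform probabilities and any fixed $\alpha$, Basic-MoE is exactly optimal with limiting probability at least $e^{-1/6}>0.846$. □

**Example 4.3.2.** With high probability the errors all have one direction, which depends on $\nu$. For uniform probabilities $c_0>0$, so Basic-MoE errs by returning too much. For $\alpha=1$ and the point mass at $1/4$, we find $t=1/5$, $m=5/4$, $w=3/25$, and $c_0=-8/125$. Mixing in a small uniform component makes $f(t)$ positive and keeps $c_0$ negative. Basic-MoE then errs by returning too little. □

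### 4.4 Exact Answers in Expected Linear Time

**Corollary 1.** (a) For regular $\nu$, the answer $\{i:p_i>\theta\}$ is optimal with probability $1-O(1/n)$, and its expected regret is $O(n^{-4})$.

(b) For each rational $\alpha$ and each $\rho>0$, some algorithm returns an optimal answer on every input and uses $O(n)$ expected arithmetic operations and comparisons for every regular $\nu$ with $\bar p>\rho$.

*Proof.* By Theorem 1, this answer differs from $A_{opt}$ on at most $B$ objects. By Lemma 2(ii), each of them has increment $O(L/n^3)$. So (a) follows from (9).

For (b), compute $\tau$ in linear time by median splitting. Evaluate $g$ at the median of the remaining breakpoints and discard half of them, keeping the count and sum of those discarded above the root. Then compute $\theta$, $L$ and $B$, with $\beta=0$. If the input is dense, $n$ is large enough for Theorem 1, and $B=0$, return $\{i:p_i>\theta\}$. Otherwise run the exact algorithm of Ye et al. [2012], which takes $O(n^2)$ operations for rational $\alpha$. By (9), this happens with probability $O(1/n)$. □

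## 5. DISTRIBUTIONS WITHOUT A DENSITY

Entity resolution can give many objects the same probability, such as $1/3$. An atom at $t$ can increase the expected regret, but not beyond order $n^{-3/2}$.

**Theorem 3.** Fix $\alpha,\beta,\rho$. Then $\mathbb ER_\beta=O(n^{-3/2})$, uniformly over all $\nu$ with $\bar p\ge2\rho$. For $\alpha=1$ and $\nu=\frac14\delta_1+\frac34\delta_{1/3}$, we have $\mathbb ER_0=\Omega(n^{-3/2})$ along $n\equiv1\pmod4$.

*Proof.* The input is dense except with probability $e^{-\Omega(n)}$. By Theorem 1, it suffices to show that the input is dense and $p_1$ lies in the window with probability $O(n^{-1/2})$.

Since $\bar h(x)\ge\bar p-(1+\alpha)x$, we have $t\ge t_0:=2\rho/(1+\alpha)$. Let $\eta=\alpha t_0^2/(6(1+\alpha))$ and $J=[t-\eta,t+\eta]\cap[0,1]$. On dense inputs $|\tau-t|\le Cd_n$, with no regularity needed. So the probability that $p_1$ is in the window but not in $J$ is $e^{-\Omega(n)}$. We may thus assume $\nu(J)>0$.

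We have $h(t,t)=-\alpha t^2$ and $\bar h(t)=0$. The Lipschitz bounds give $h(y,x)-\bar h(x)\le-\alpha t_0^2/2$ for all $x,y\in J$. Therefore $\operatorname{Var}h(p_2,x)=\Omega(\nu(J))$, uniformly for $x\in J$.

If $p_1=x$ lies in the window, then (2) gives $|\sum_{i\ge2}h(p_i,x)|\le C$. By the Berry–Esseen theorem, a sum of independent, uniformly bounded variables with total variance $v$ lies in a given interval of bounded length with probability $O(v^{-1/2})$. Integrating over $x\in J$ gives
$$\nu(J)\cdot O\big((n\,\nu(J))^{-1/2}\big)=O(n^{-1/2}).$$

For the lower bound, let $n=4j+1$. With probability $\Theta(n^{-1/2})$, exactly $j$ objects have probability 1. Then $g(1/3)=-1/9$, so Basic-MoE returns all $n$ objects. With $T\sim\mathrm{Binomial}(3j+1,1/3)$, Taylor expansion as in Lemma 1 gives
$$\Phi_j=\mathbb E_T\frac{j}{2j+T}=\frac13-\frac1{81j}+O(j^{-2}),$$
$$\Phi_n=\mathbb E_T\frac{j+T}{5j+1+T}=\frac13-\frac1{81j}-\frac1{54j}+O(j^{-2}).$$
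On this event $R_0\ge1/(27j)-O(j^{-2})$. □

## 6. STOPPING AT THE FIRST DECREASE

Once the Basic-MoE estimate starts to decrease in $k$, it keeps decreasing. Footnote 10 of [Nuray-Turan et al. 2012] suggests that the exact values might do the same, which would permit binary search. Say that an input has a *valley* if $\Delta_j<0<\Delta_k$ for some $1\le j<k$.

**Example 6.1.** For $\alpha=1$ and $p=(1,\frac49,\frac49)$, the expected qualities of $A_1,A_2,A_3$ are
$$\frac{1790}{2430},\qquad\frac{1784}{2430},\qquad\frac{1815}{2430}.$$
The suggested property fails, and stopping at the first decrease misses the optimum. □

For large inputs, valleys come from the positive term $\gamma$ in Lemma 2(iii). Accepting one object at the cutoff makes an equally probable object slightly more attractive.

**Theorem 4.** For regular $\nu$, a valley occurs with probability
$$\frac{f(t)^2\kappa^2}{2n^2}+o(n^{-2}).$$

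*Proof.* Call an ordered pair of objects *rising* if both are in the window, their ranks are $k+1$ and $k+2$, and $H_k<0\le H_{k+1}$. By Lemma 2(i), every valley yields a rising pair. Conversely, a rising pair with $H_{k+1}>0$ yields a valley.

We estimate the probability that $(1,2)$ is rising. Plant with $r=2$ and condition on $p_3,\dots,p_n$. We may assume $\ell\le\log n$. Indeed, an interval of length $O(1/n)$ near $t$ holds at least $s$ objects with probability at most $C^s/s!$. A union bound over $O(n)$ such intervals gives $\mathbb P(\ell>\log n)=n^{-\omega(1)}$.

Put $\varepsilon=(\log n)^2/n^2$ and $Q=[\theta'-\varepsilon,\theta'+\varepsilon]$. If $(1,2)$ is rising, then Lemmas 2(ii) and 4(a) place both members of *every* rising pair in $Q$. In particular, the conditional probability that $(1,2)$ is rising is $O(\varepsilon^2)$.

Call the conditioning *isolated* if no $p_i$ with $i>2$ lies in $Q$. If $p_3\in Q$, then the first three coordinates of $p'$ lie in the window of $p'$. Apply Lemma 4(a) to $p'$ with $r=3$. It puts $\theta'$ within $O(\ell''/n^2)$ of a point $\theta''$, where $\ell''$ and $\theta''$ depend only on $p_4,\dots,p_n$ and $\mathbb E\ell''=O(1)$. Hence $\mathbb P(p_3\in Q)=O(\varepsilon)$, and isolation fails with probability $O(n\varepsilon)$. The non-isolated cases therefore contribute $O(n\varepsilon^3)=o(n^{-4})$.

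Assume isolation, and let $p_1=x>y=p_2$ range over $Q$. Both objects are in the window. Their ranks $k+1,k+2$ do not depend on $(x,y)$, and $k\ge1$ because $\hat k\ge\mu_{\hat k}=\tau M=\Omega(n)$.

The increment $\Delta_k$ is affine in each of $x$ and $y$. In (5), raising $D$ by $\alpha$ changes $U$ by $O(n^{-2})$, except on an event of exponentially small probability. Together with Lemma 1, this gives
$$\partial_x\Delta_k=1/M_k+O(n^{-2}),\qquad\partial_y\Delta_k=O(n^{-2}).$$
Since $M_k=M'+O(\ell)$, there is an $x_0$, fixed by the conditioning, such that
$$H_k=x-x_0+O(n^{-3}\log^3n).$$
Lemmas 2(ii) and 4(a) give $|x_0-\theta'|=o(\varepsilon)$. Lemma 2(iii) then gives
$$H_{k+1}=y-x_0+\gamma'+O(n^{-3}\log^3n).$$
Here $\gamma'>0$, by the argument that showed $\kappa>0$. Up to a set of area $o(n^{-4})$, the pair is thus rising exactly on the triangle
$$x_0-\gamma'<y<x<x_0 .$$
The same is true if we require $H_{k+1}>0$. The triangle lies in $Q^2$ and has probability $f(\tau')^2\gamma'^2/2+o(n^{-4})$. By Lemmas 3(b) and 4(b), this averages to $f(t)^2\kappa^2/(2n^4)+o(n^{-4})$.

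Summing over the $n(n-1)$ ordered pairs proves the upper bound. An isolated rising pair is the only rising pair of its input. The isolated events are therefore disjoint, and summing them proves the lower bound. □

For uniform probabilities and $\alpha=1$, the probability of a valley is asymptotically about $0.0475/n^2$.

## 7. RELATED WORK

Lewis [1995] proved that an optimal answer consists of the most probable objects, and he also considered the ratio-of-expectations estimate. Exact algorithms were given by Chai [2005], Jansche [2007], and Ye et al. [2012], the last in quadratic time. Li and Deshpande [2009] studied the analogous consensus problem for probabilistic databases. The fixed-point description of the cutoffs $\tau$ and $t$ is known [Zhao et al. 2013; Lipton et al. 2014].

The closest work bounds differences in *value*. The remark after Theorem 2 of [Nuray-Turan et al. 2012] gives regret $O(1/\mu)$ for Basic-MoE. Wang and Dai [2025] bound the error of their estimate by $2/(\mu+k)$, and they obtain an $O(1/n)$ error bound under local dependence in [Wang and Dai 2026]. In the sampling model used here, Ye et al. [2012] show that the best fixed threshold is asymptotically as good as the exact answer. Dembczyński et al. [2017] give quantitative versions of this equivalence for a broad class of metrics, and they analyze Taylor-based algorithms.

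Second-order expansions of the value appear in that paper and in [Nuray-Turan et al. 2012]. Lemma 2 applies the same idea to the first and second differences. We know of no earlier limit law for the difference between the *answers*, and no earlier determination of the average regret rates or of the probability of a valley.

Factorial moments and leave-out couplings are standard tools of Poisson approximation [Barbour et al. 1992]. Independence of the objects is a real restriction: without it, rules that assume it can have regret approaching 1 [Waegeman et al. 2014].

## 8. CONCLUSIONS AND FUTURE WORK

For independent objects with probabilities drawn from a regular distribution, Basic-MoE misplaces an asymptotically Poisson number of objects. When $f(t)c_0\neq0$, its chance of being exactly optimal tends to a constant strictly between 0 and 1, and its expected regret is of order $n^{-2}$. An explicit shift of its cutoff removes the errors with probability $1-O(1/n)$.

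These results are asymptotic and require a true answer of linear expected size. The sparse case remains open. So does the case of correlated objects, where the optimal answer need not follow the order of the probabilities.
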